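\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1} --}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}}

\title{Weak Clients and Partial Model Training:\\
A Short Convergence Proof for \texttt{EmbracingFL}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Federated Learning (FL) framework \texttt{EmbracingFL} of Lee et al., weak clients train only the output-side layers of a shared model. We give a short, self-contained proof of its convergence bound for smooth non-convex problems, with the published constants. The proof treats a communication round as one inexact gradient step and controls its error with one scalar inequality. We also show by counterexamples that the published statement needs two qualifications. Its $1/s$ bias term, where $s$ is the number of strong clients, relies on an orthogonality hypothesis that appears only inside the original proof. With a single local step, its constants fail at the largest allowed learning rate. Under that hypothesis, we prove the exact published bound for every allowed learning rate, except for the top tenth of the range with a single local step, where we lose a factor of $3/2$.
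\end{abstract}

\section{Introduction}

Many devices in Federated Learning (FL) \cite{mcmahan} are too small to train the shared model. \texttt{EmbracingFL}, proposed by Lee, Zhang, Prakash, Niu, and Avestimehr \cite{lee}, lets such \textit{weak} clients train the output-side layers, while $s$ \textit{strong} clients train all the layers. Theorem 1 of \cite{lee} bounds the average squared gradient norm of this method, with separate smoothness and variance constants for the two parts of the model.

The original proof expands the change of the loss into four terms and estimates them one by one. It then solves a recursion for the squared distance between the local and global models, for each part of the model. Our proof writes a whole round of $\tau$ local steps with learning rate $\eta$ as
\[
\x_{t+1}=\x_t-\eta\tau\,(\text{gradient}+\text{error}+\text{noise}).
\]
A single use of convexity replaces the four estimates (Lemma \ref{lem:descent}). We measure the error in the \textit{unsquared} $L^2$ norm, where the triangle inequality gives a linear bound for it in terms of itself (Lemma \ref{lem:error}). Beyond these two steps, we need only an elementary fact about Lipschitz gradients (Lemma \ref{lem:smooth}). The particular fractions in the proof are chosen to match the published constants.

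The theorem of \cite{lee} is false if read literally, as two examples in Section \ref{sec:examples} show. We therefore prove the bound under the stated assumptions with the bias of the strong clients left explicit, and with a factor of $3/2$ in one corner of the case $\tau=1$ (Theorem \ref{thm:main}). The published bias term follows in one line from the hypothesis that \cite{lee} uses to obtain it (Corollary \ref{cor:main}).

\section{Related Work}

\noindent\textbf{Local Updates as Inexact Gradient Steps} --
Ajalloeian and Stich \cite{as} analyze SGD by splitting each update into a gradient, a bias, and a noise, and we borrow this viewpoint. Their result uses one smoothness constant and takes the bounds on the bias and the noise as given. Comparing a round of local updates with one gradient step, and absorbing the client drift into its own bound, are standard in FL \cite{scaffold,fednova}. In particular, Jhunjhunwala et al.\ \cite{fedexp} bound the gradient error by a small multiple of the global gradient plus a constant, as we do. Our version is a discrete Gr\"onwall-type argument in $L^2$.

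\head{Partial Model Training}
Pillutla et al.\ \cite{pillutla} study models with a shared and a personal part, and introduce additional Lipschitz constants for the coupling between them. Zhou et al.\ \cite{zhou} treat general sub-models under bounded gradients. Dabaja and El-Azouzi \cite{fedplt} treat static partial training under a gradient alignment assumption. These results concern different algorithms or hypotheses.

\head{The Original Analysis}
The only earlier argument we know for the present bound is that of \cite{lee}. Besides the orthogonality hypothesis, it takes two steps that its assumptions do not justify. First, it applies smoothness as though each partial gradient depended only on its own part of the model. Second, it treats the noise accumulated in a round as orthogonal to the accumulated local gradients, although later iterates depend on earlier noise. Our proof needs neither step.

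\section{The \texttt{EmbracingFL} Framework}

\subsection{Layer-wise Partial Training}

The model is $\x=(\mathbf y,\mathbf z)$, and a subscript $k\in\{y,z\}$ selects one part of a vector. Clients $1,\dots,s$ are strong and clients $s+1,\dots,m$ are weak, where $1\le s\le m$. Thus part $k$ is trained by the clients $i\le m_k$, with $m_y=s$ and $m_z=m$. In round $t$, every client starts from $\x^i_{t,0}=\x_t$. For $0\le j<\tau$ and $i\le m_k$,
\begin{equation}\label{eq:alg}
(\x^i_{t,j+1})_k=(\x^i_{t,j})_k-\eta\nabla_k f(\x^i_{t,j}),
\qquad
(\x_{t+1})_k=\frac1{m_k}\sum_{i\le m_k}(\x^i_{t,\tau})_k .
\end{equation}
Weak clients keep $\mathbf y=\mathbf y_t$ throughout the round. Each stochastic gradient $\nabla f(\x^i_{t,j})$ uses a fresh, independent sample of client $i$'s data.

\subsection{Convergence Analysis}

The objective is $F=\frac1m\sum_{i=1}^m F_i$, and we let $F_*=\inf F>-\infty$. (This is the role of $F(\x_*)$ in \cite{lee}, whose proof uses it as a lower bound on the loss.) We write $|\cdot|$ for the Euclidean norm and $L_{max}=\max\{L_y,L_z\}$, where $L_y,L_z>0$. The assumptions are those of \cite{lee}, for all $i$, $t$, $j$, and $k$.

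\stmt{Assumption 1.} $|\nabla_kF_i(\x)-\nabla_kF_i(\x')|\le L_k|\x-\x'|$ for all $\x,\x'$.

\stmt{Assumption 2.} Given the past, $\nabla_kf(\x^i_{t,j})$ has mean $\nabla_kF_i(\x^i_{t,j})$.

\stmt{Assumption 3.} Given the past, $\nabla_kf(\x^i_{t,j})$ has variance at most $\sigma_k^2$. In addition,
\[
\E|\nabla_kF_i(\x^i_{t,j})-\nabla_kF(\x^i_{t,j})|^2\le\bar\sigma_k^2 .
\]

Let $d^i_t=\nabla_yF_i(\x_t)-\nabla_yF(\x_t)$. The bias of the strong clients is measured by any number $B\ge0$ such that
\begin{equation}\label{eq:B}
\E\Big|\frac1s\sum_{i\le s}d^i_t\Big|^2\le B^2\qquad\text{for all }t<T.
\end{equation}
The following theorem is proved in Appendix \ref{app:proof}.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, and run \eqref{eq:alg} from $\x_0$ for $T$ rounds with
\begin{equation}\label{eq:lr}
0<\eta\le\min\Big\{\frac1{\tau L_{max}},\ \frac1{4L_{max}\sqrt{\tau(\tau-1)}}\Big\}.
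\end{equation}
If $\tau\ge2$, or if $\tau=1$ and $\eta L_{max}\le\frac9{10}$, then
\begin{align}
\frac1T\sum_{t=0}^{T-1}\E|\nabla F(\x_t)|^2
&\le\frac{14}{3T\eta\tau}\big(F(\x_0)-F_*\big)+\frac{14}3B^2\nonumber\\
&\quad+\Big(\frac{7L_y\eta}{3s}+\frac{16L_y^2\eta^2(\tau-1)}3\Big)\sigma_y^2
+\frac{64L_y^2\eta^2\tau(\tau-1)}3\,\bar\sigma_y^2\nonumber\\
&\quad+\Big(\frac{7L_z\eta}{3m}+\frac{8L_z^2\eta^2(\tau-1)}3\Big)\sigma_z^2
+\frac{32L_z^2\eta^2\tau(\tau-1)}3\,\bar\sigma_z^2 .\label{eq:main}
\end{align}
In the remaining case, $\tau=1$ and $\frac9{10}<\eta L_{max}\le1$, the inequality holds with its right-hand side multiplied by $\frac32$.
\end{theorem}

The proof of Lemma 3 in \cite{lee} takes the deviations $d^i_t$ of different clients to be orthogonal. A weaker form of this hypothesis is enough.

\begin{corollary}\label{cor:main}
If $\E[d^i_t\cdot d^{i'}_t]\le0$ for all $t$ and all distinct $i,i'\le s$, then Theorem \ref{thm:main} holds with $B^2=\bar\sigma_y^2/s$. With this value, \eqref{eq:main} is term for term the bound of \cite[Theorem 1]{lee}.
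\end{corollary}
\begin{proof}
Expanding the square gives $\E|\sum_{i\le s}d^i_t|^2\le\sum_{i\le s}\E|d^i_t|^2\le s\bar\sigma_y^2$.
\end{proof}

\stmt{Remark 1.}
Since $\sum_{i\le m}d^i_t=0$, the triangle inequality in $L^2$ always allows $B=\min\{1,\frac{m-s}s\}\,\bar\sigma_y$. Theorem \ref{thm:main} thus gives a guarantee under Assumptions 1--3 alone. It yields the published bias term with no further hypothesis when $m-s\le\sqrt s$.

\stmt{Remark 2.}
The proof in \cite{lee} starts from inequality \eqref{eq:upper} below with $\frac12$ in place of $\frac1{\sqrt2}$. If $F$ satisfies that stronger inequality, our proof for $\tau=1$ runs with $\mu=\eta L_{max}\le1$, and the factor $\frac32$ disappears. Hence we recover the exact published bound in every case where the original argument applies.

\section{Counterexamples}\label{sec:examples}

In both examples, $y$ and $z$ are scalars and $L_y=L_z=1$.

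\head{Biased Strong Clients}
Let $m=2s$ with $s\ge5$, and let $F_i=\frac12(y-c_i)^2+\frac12z^2$, where $c_i=1$ for strong clients and $c_i=-1$ for weak clients. With exact gradients, Assumptions 1--3 hold with $\bar\sigma_y=1$ and the other three variances zero. The algorithm never leaves $\x_0=(1,0)$, where $|\nabla F|^2=1$. As $T\to\infty$, the published bound tends to $\frac{14}{3s}+\frac{64}3\eta^2\tau(\tau-1)$, which is below $1$ for small $\eta$. So the hypothesis of Corollary \ref{cor:main} cannot simply be dropped.

\head{A Single Local Step}
Let $m=s=\tau=\eta=1$, $F=(y+z)^2/(2\sqrt2)$, and $\x_0=0$. Add the noise $(\xi_t,\xi_t)$ to the gradient, where the $\xi_t$ are independent uniform signs. Then $\sigma_y=\sigma_z=1$ and $\bar\sigma_y=\bar\sigma_z=B=0$, so the published bound equals $\frac{14}3$. The sum $w_t=y_t+z_t$ satisfies $w_{t+1}=(1-\sqrt2)w_t-2\xi_t$, and therefore
\[
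\E|\nabla F(\x_t)|^2=\E w_t^2\longrightarrow\frac4{1-(1-\sqrt2)^2}=2+2\sqrt2>\frac{14}3 .
\]
So some loss is unavoidable at the top of the range for $\tau=1$. We do not claim that $\frac9{10}$ and $\frac32$ are optimal.

\section{Conclusion}

The convergence bound of \texttt{EmbracingFL} follows from one descent inequality and one linear bound on the gradient error. The argument allows the two parts of the model to be coupled, and it isolates the cost of training the input-side layers on strong clients only in the single quantity $B$.

\appendix
\section{Appendix}

\subsection{Preliminaries}

\noindent\textbf{Notations} --
For random vectors, let $\langle u,w\rangle=\E[u\cdot w]$ and $\|u\|^2=\langle u,u\rangle$. All iterates are square integrable, because the gradients are Lipschitz and the noise has bounded variance. Put
\[
\Delta=\frac{F(\x_0)-F_*}{T\eta\tau},\qquad
V=\eta\sum_k\frac{L_k\sigma_k^2}{m_k},\qquad
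W_k=\eta^2L_k^2(\tau-1)(\sigma_k^2+4\tau\bar\sigma_k^2).
\]
The right-hand side of \eqref{eq:main} is then
\[
\Psi=\tfrac{14}3\Delta+\tfrac73V+\tfrac{14}3B^2+\tfrac{16}3W_y+\tfrac83W_z .
\]

\head{One Round as One Step}
Fix $t$. Let $g=\nabla F(\x_t)$, $b=(\frac1s\sum_{i\le s}d^i_t,\,0)$, and $\delta_t=\E[F(\x_t)-F(\x_{t+1})]/(\eta\tau)$. The drift and the noise of a local step are
\[
e^i_j=\nabla F_i(\x^i_{t,j})-\nabla F_i(\x_t),\qquad
\varepsilon^i_j=\nabla f(\x^i_{t,j})-\nabla F_i(\x^i_{t,j}).
\]
In these terms, \eqref{eq:alg} reads $\x_{t+1}=\x_t-\eta\tau(g+r+n)$, where
\[
r_k=b_k+\frac1{m_k\tau}\sum_{i\le m_k}\sum_{j<\tau}e^i_{j,k},\qquad
n_k=\frac1{m_k\tau}\sum_{i\le m_k}\sum_{j<\tau}\varepsilon^i_{j,k}.
\]
For each $k$, the $\varepsilon^i_{j,k}$ are martingale differences. They are therefore orthogonal to one another and to every square-integrable function of $\x_t$. In particular, $\|n_k\|^2\le\sigma_k^2/(m_k\tau)$.

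\subsection{Proof of the Main Theorem and Lemmas}\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $G$ be the left-hand side of \eqref{eq:main}. By telescoping, $\frac1T\sum_{t<T}\delta_t\le\Delta$.

For $\tau\ge2$, insert Lemma \ref{lem:error} into Lemma \ref{lem:descent}(a) and average over $t$. Since $\frac{14}{15}-\frac{13}{112}\ge\frac{13}{16}$, we get
\[
G\le\tfrac{128}{65}\Delta+\tfrac{64\sqrt2}{39}V+\tfrac{60}{13}B^2+4W_y+\tfrac83W_z\le\Psi .
\]

For $\tau=1$, averaging Lemma \ref{lem:descent}(b) gives $(3-\frac4{3-\mu})\,G\le2\Delta+3B^2+\sqrt2V\le\frac9{14}\Psi$. If $\eta L_{max}\le\frac9{10}$, then $\mu\le\frac{13}{10}$, and the coefficient of $G$ is at least $\frac{11}{17}>\frac9{14}$. In all cases $\mu\le\sqrt2<\frac{13}9$, so the coefficient is at least $\frac37$ and $G\le\frac32\Psi$.
\end{proof}

\begin{lemma}\label{lem:descent}
(descent) Let $\mu=\sqrt2\,\eta\tau L_{max}$. Under Assumptions 1--3 and \eqref{eq:lr}:
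\begin{enumerate}
\item[(a)] if $\tau\ge2$, then $\frac{14}{15}\|g\|^2\le\frac85\delta_t+\|r\|^2+\frac{4\sqrt2}3V$;
\item[(b)] if $\tau=1$, then $(3-\frac4{3-\mu})\|g\|^2\le2\delta_t+3B^2+\sqrt2V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Q(u)=\sqrt2\,\eta\tau\sum_kL_k\|u_k\|^2$. Then $Q(u)\le\mu\|u\|^2$ and $Q(n)\le\sqrt2V$. By convexity, $Q(u+w)\le Q(u)/\alpha+Q(w)/(1-\alpha)$ for $0<\alpha<1$. Inequality \eqref{eq:upper} of Lemma \ref{lem:smooth} and $\langle g,n\rangle=0$ give
\begin{equation}\label{eq:step}
2\|g\|^2+2\langle g,r\rangle\le2\delta_t+Q(g+r+n).
\end{equation}

(a) Here $\mu\le\frac{\sqrt2}4\sqrt{\tau/(\tau-1)}\le\frac12$. Taking $\alpha=\frac25$ and using $g_k\perp n_k$,
\begin{align*}
Q(g+r+n)&\le\tfrac52Q(\tfrac45g+r)+\tfrac53Q(\tfrac15g+n)\\
&\le\big(\tfrac45\|g\|^2+2\langle g,r\rangle+\tfrac54\|r\|^2\big)
+\big(\tfrac1{30}\|g\|^2+\tfrac{5\sqrt2}3V\big).
\end{align*}
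Substitute this into \eqref{eq:step}. The inner products cancel, and multiplying by $\frac45$ gives the claim.

(b) Here $r=b$ is a function of $\x_t$, so $Q(g+r+n)\le\mu\|g+b\|^2+\sqrt2V$. The same splitting with $\alpha=\mu/3$ gives
\[
\mu\|g+b\|^2\le3\|\tfrac13g+b\|^2+\tfrac{3\mu}{3-\mu}\|\tfrac23g\|^2
=\big(\tfrac4{3-\mu}-1\big)\|g\|^2+2\langle g,b\rangle+3\|b\|^2 .
\]
Substitute this into \eqref{eq:step} and use $\|b\|\le B$.
\end{proof}

\begin{lemma}\label{lem:error}
(gradient error) Under Assumptions 1--3 and \eqref{eq:lr},
\[
\|r\|^2\le\tfrac{15}4B^2+\tfrac{13}4W_y+\tfrac{13}6W_z+\tfrac{13}{112}\|g\|^2 .
\]
\end{lemma}

\begin{proof}
The mean of $j=0,\dots,\tau-1$ is $h=\frac{\tau-1}2$, and $\eta L_{max}h\le\frac18$ by \eqref{eq:lr}. Fix a client $i$, and let $K\subseteq\{y,z\}$ be the set of parts that it trains. For $k\in K$,
\[
(\x_t-\x^i_{t,j})_k=\eta\Big(j\nabla_kF_i(\x_t)+\sum_{l<j}\varepsilon^i_{l,k}\Big)+\eta\sum_{l<j}e^i_{l,k}.
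\]
The terms in parentheses are orthogonal, and $\|\nabla_kF_i(\x_t)\|\le\bar\sigma_k+\|g_k\|$. Hence inequality \eqref{eq:lip} of Lemma \ref{lem:smooth} and the triangle inequality give
\begin{equation}\label{eq:rec}
\|e^i_j\|\le a_j:=\sum_{k\in K}\eta L_k\sqrt j\,\sqrt{\sigma_k^2+j(\bar\sigma_k+\|g_k\|)^2}
+\sqrt{|K|}\,\eta L_{max}\sum_{l<j}\|e^i_l\| .
\end{equation}
The sequence $a_0,\dots,a_{\tau-1}$ is nondecreasing. If $\bar a$ is its mean, then $\sum_{l<j}\|e^i_l\|\le\sum_{l<j}a_l\le j\bar a$. Averaging the definition of $a_j$ over $j$, with Cauchy--Schwarz for the product of square roots, we obtain
\begin{equation}\label{eq:self}
\bar a\le\sum_{k\in K}p_k+\frac{\sqrt{|K|}}8\,\bar a,
\qquad\text{where } p_k=\eta L_k\sqrt{h\sigma_k^2+h^2(\bar\sigma_k+\|g_k\|)^2}.
\end{equation}
So $\bar a\le\frac8{8-\sqrt2}(p_y+p_z)\le\sqrt{3/2}\,(p_y+p_z)$ for a strong client, and $\bar a\le\frac87p_z\le\sqrt{4/3}\,p_z$ for a weak client.

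Let $e^{S}$ and $e^{W}$ be the means of the $e^i_j$ over all local steps of the strong and of the weak clients, with $e^W=0$ if $s=m$. Their norms obey these two bounds, respectively. We have $r_y=b_y+e^S_y$, and $r_z$ is a convex combination of $e^S_z$ and $e^W_z$. Therefore
\begin{align*}
\|r\|^2\le\|b+e^S\|^2+\|e^W\|^2
&\le\Big(B+\sqrt{3/2}\,(p_y+p_z)\Big)^2+\tfrac43p_z^2\\
&\le\tfrac{15}4B^2+\tfrac{13}2p_y^2+\tfrac{13}3p_z^2 ,
\end{align*}
where the last step is Cauchy--Schwarz with the weights $\frac4{15}+\frac3{13}+\frac12<1$. Finally, $(\bar\sigma_k+\|g_k\|)^2\le8\bar\sigma_k^2+\frac87\|g_k\|^2$ and $\eta L_kh\le\frac18$ give $p_k^2\le\frac12W_k+\frac1{56}\|g_k\|^2$, which proves the claim.
\end{proof}

\subsection{Auxiliary Lemma and Proof}

The first inequality below is a finite-difference form of the symmetry of the Hessian. It requires no second derivatives.

\begin{lemma}\label{lem:smooth}
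(smoothness) Under Assumption 1, every $\Phi\in\{F_1,\dots,F_m,F\}$ satisfies, for all $\x$ and $v$,
\begin{align}
|\nabla\Phi(\x+v)-\nabla\Phi(\x)|&\le\sum_kL_k|v_k|,\label{eq:lip}\\
\Phi(\x+v)-\Phi(\x)&\le\nabla\Phi(\x)\cdot v+\frac1{\sqrt2}\sum_kL_k|v_k|^2 .\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
Assumption 1 passes to the average $F$. It shows that the function
\[
\x\mapsto\Phi(\x+v)-\Phi(\x)=\int_0^1\sum_k\nabla_k\Phi(\x+\theta v)\cdot v_k\,d\theta
\]
is Lipschitz with constant $\sum_kL_k|v_k|$. This constant bounds its gradient $e=\nabla\Phi(\x+v)-\nabla\Phi(\x)$, which is \eqref{eq:lip}. Combining \eqref{eq:lip} with $|e_k|\le L_k|v|$, we have
\begin{align*}
(L_y+L_z)\sum_k\frac{|e_k|^2}{L_k}
&=|e|^2+L_yL_z\sum_k\frac{|e_k|^2}{L_k^2}\\
&\le2\sum_kL_k^2|v_k|^2+2L_yL_z|v|^2
=2(L_y+L_z)\sum_kL_k|v_k|^2 .
\end{align*}
By Cauchy--Schwarz, $e\cdot v\le\sqrt2\sum_kL_k|v_k|^2$. Apply this to $\theta v$, divide by $\theta$, and integrate over $0<\theta\le1$ to get \eqref{eq:upper}.
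\end{proof}

\end{document}
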